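# Secure Aggregation When Anonymous Messages Get Lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ parties want to reveal the sum of their inputs in $\mathbb Z_q$, and nothing else, using one round of anonymous messages. For statistical security $2^{-\sigma}$, Ishai et al. (FOCS 2006) used $O(\log n+\log q+\sigma)$ messages per party. Ghazi et al. (EUROCRYPT 2020) and Balle et al. (CCS 2020) saved a factor of $\log n$. These results assume that every message arrives. We ask how much of the saving survives when each message is lost independently with probability $p\ge 1/n$.

Under mild bounds on the parameters, we show that
$$\Theta\left(\frac{\log n+\log q+\sigma}{\log(1/p)}\right)$$
messages per party are necessary and sufficient to recover the sum except with probability $2^{-\sigma}$. Thus any constant loss rate cancels the entire saving, for every protocol and every message length. If half of the parties may be corrupted, the same bound holds even when a small constant failure probability is allowed. For long inputs and $p=n^{-o(1)}$ we also find the leading constant: an anonymous message carries $(1+o(1))\log_2(1/p)$ bits of the input.

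## 1 Introduction

In the *anonymized model* of Ishai et al. [IKOS06], each of $n$ parties encodes its input as $m$ messages. An analyzer receives all $nm$ messages without learning their senders. An aggregation protocol is *$\sigma$-secure* if inputs with equal sums produce transcripts within statistical distance $2^{-\sigma}$. The basic example is "split and mix", in which the messages are uniformly random additive shares of the input.

For a domain of size $q$, the original analysis required $O(\log n+\log q+\sigma)$ shares. Ghazi, Manurangsi, Pagh and Velingker [GMPV20], and independently Balle et al. [BBGN19], reduced this to $O(1+(\log q+\sigma)/\log n)$. Ghazi et al. also proved a matching lower bound for all one-round protocols when $\sigma\le\mathrm{poly}(n)$. In effect, a message hidden in a crowd of $n$ is worth about $\log n$ bits.

*Message loss.* If a single share is lost, the output of split and mix is uniformly random. The usual remedy is to protect each sender's messages with an erasure code. But decoding that code means grouping the messages by sender, which is what security must prevent. So what does secure aggregation cost on a channel that loses each message independently with probability $p$? To our knowledge, this question has not been posed before.

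Without security, it costs about $(\log n+\kappa)/\log(1/p)$ messages to fail with probability $2^{-\kappa}$, whatever $q$ is. Each party just repeats its input together with a random label. One might hope that the costs of security and reliability add up. They do not. Take $p=1/100$, $q=n^{\log n}$ and constant $\sigma,\kappa\ge4$. Either requirement alone costs $\Theta(\log n)$ messages, and we show that together they cost $\Theta(\log^2 n)$.

### 1.1 Our Results

A protocol is *$(p,\kappa)$-reliable* if, at loss rate $p$, the analyzer outputs the sum with probability at least $1-2^{-\kappa}$. Security keeps its usual meaning and concerns all the messages sent, since the channel may happen to lose less than it is allowed to. A protocol is *robustly* $\sigma$-secure if it remains $\sigma$-secure when up to half of the parties disclose their messages to the adversary. Logarithms are to base 2.

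*Upper bound.* Repeating each share of split and mix multiplies the two costs above, which produces a term $\kappa(\log q+\sigma)/(\log n\log(1/p))$. Our protocol makes all the parameters enter additively.

**Theorem 1 (Upper bound).** *For every $a\ge1$ and $\gamma>0$ there is a constant $C$ with the following property. Let $n\ge C$, $1/n\le p<1$, $q\ge2$ and $\sigma,\kappa\ge1$, with $\log q+\sigma+\kappa\le n^a$. There is a robustly $\sigma$-secure, $(p,\kappa)$-reliable protocol over $\mathbb Z_q$ in which each party sends*
$$m\le\frac{(1+\gamma)\log q+C(\log n+\sigma+\kappa)}{\log(1/p)}+\frac{\log q}{\log n}$$
*messages of at most $C\log n$ bits. Its analyzer may abort, but never outputs a wrong sum.*

*Lower bounds.* Our main results are two converses. They hold for all $n\ge2$ and $0<p<1$, over every abelian group of order $q\ge2$, and for messages of any length.

**Theorem 2 (Domain-dependent lower bound).** *Let $\sigma\ge2$ and $\kappa\ge4$. Every $\sigma$-secure, $(p,\kappa)$-reliable protocol has*
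$$m\ge\frac{\log n+\log q+\kappa-7}{\log(1/p)}.$$

Without security, the best failure probability is about $np^m$. Theorem 2 says that even weak security multiplies it by $\Omega(q)$.

**Theorem 3 (Security-dependent lower bound).** *Let $\kappa\ge4$. Every robustly $\sigma$-secure, $(p,\kappa)$-reliable protocol has*
$$m\ge\min\left\{\frac n4,\ \frac{\sigma-2}{5\log(1/p)}\right\}.$$

This applies even to computing the parity of $n$ bits with success probability $15/16$. For constant $p$, Theorems 2 and 3 exceed the corresponding lossless bounds of [GMPV20] by a factor of $\log n$ (the latter for $\sigma\le n$).

*The optimal number of messages.* The three theorems combine as follows.

**Corollary 1.** *Let $n$ be large, $1/n\le p<1$ and $\sigma,\kappa\ge4$, with $\log q+\sigma+\kappa\le\mathrm{poly}(n)$. The least number of messages per party in a $(p,\kappa)$-reliable protocol over $\mathbb Z_q$ is*
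$$\Theta\left(\frac{\log n+\log q+\sigma+\kappa}{\log(1/p)}\right)$$
*in each of the following settings:*

1. *$\sigma$-security, if $\sigma=O(\log n+\log q+\kappa)$, and in particular if $\kappa=\sigma$;*
2. *robust $\sigma$-security, if $\sigma\le n\log(1/p)$.*

*If $p=n^{-o(1)}$ and $\log n+\sigma+\kappa=o(\log q)$, then under either notion it is $(1+o(1))\log q/\log(1/p)$.*

With $\kappa=\sigma$, the formula gives the bound of [GMPV20] at $p=1/n$ and the original bound of [IKOS06] at constant $p$. Up to constants, a message is worth as much as it would be in a crowd of $1/p$ parties, however large the real crowd is. Figure 1 compares the bounds.

| Reference | Loss rate | Upper bound | Lower bound |
|---|---|---|---|
| [IKOS06] | $0$ | $R$ | |
| [GMPV20]; upper bound also [BBGN19] | $0$ | $R/\log n$ | $R/\log n$ |
| Repetition; trivial lower bound | $p$ | $\frac{R}{\log n}\cdot\frac{\log n+\kappa}{\log(1/p)}$ | $\frac{\log n+\kappa}{\log(1/p)}$ |
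| *This work (Corollary 1)* | $p$ | $\frac{R+\kappa}{\log(1/p)}$ | $\frac{R+\kappa}{\log(1/p)}$ |

**Fig. 1.** Messages per party, up to constant factors, where $R=\log n+\log q+\sigma$.

### 1.2 Related Work

*Aggregation from anonymity.* Corrupted parties were already considered in [IKOS06]. We borrow the word "robust" from Balcer et al. [BCJM21]. Ghazi et al. [GKM+23] analyze split and mix when the shuffle is not uniform, but their channel delivers every message. Gascón et al. [GIK+24] reduce the communication for long inputs under computational assumptions.

*Dropouts.* Many aggregation protocols tolerate parties that leave, and return the sum of the remaining inputs. They use interaction, correlated keys or public-key cryptography; see, e.g., [BIK+17, ZS21, MLLP25]. Our setting is different: at a constant loss rate a typical party loses some of its messages, and every input must still be counted.

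*Techniques.* Our protocol combines the analysis of split and mix in [BBGN19] with Chinese remainder secret sharing and coding [AB83, GRS00]. Its security proof is an amplification argument in the spirit of Maurer et al. [MPR07]. The role of $p^m$ in Theorem 2 recalls the random-subset argument of Katz and Trevisan [KT00] for locally decodable codes. In Theorem 3, the second moment computation for a planted set follows the proof of the spread lemma by Mossel et al. [MNSZ22], with signed weights in place of probabilities.

### 1.3 The Protocol

The parameters $U,k,r,D$ and the primes $\ell_1,\dots,\ell_N$ are fixed in Section 3.

> **Algorithm 1.**
>
> **Encoder**, on input $x\in\{0,\dots,q-1\}$:
> 1. Choose $u$ uniformly from $\{0,\dots,U-1\}$ and set $z=x+qu$.
> 2. For each $j\in[N]$, split $z\bmod\ell_j$ into $k$ uniformly random additive shares in $\mathbb Z_{\ell_j}$.
> 3. For each such share $y$, send $r$ copies of the message $(j,y)$.
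>
> **Analyzer:**
> 1. Call column $j$ *complete* if $nk$ distinct messages $(j,y)$ have arrived. Abort if fewer than $D$ columns are complete.
> 2. In each of $D$ complete columns $j$, add the distinct values $y$ modulo $\ell_j$.
> 3. Find the least nonnegative integer with these $D$ residues, and output it modulo $q$.

### 1.4 Overview of Proofs

*Upper bound.* Each column is a small instance of split and mix. It is repeated just enough to fail with inverse polynomial probability, and it leaks an inverse polynomial amount. Redundant columns bring the failure probability down to $2^{-\kappa}$. The mask $u$ makes any few columns harmless even if they are fully exposed, which brings the leakage down to $2^{-\sigma}$.

*Domain-dependent lower bound.* By security, a transcript could have come from an execution in which almost all parties hold a given value $a$. It therefore contains about $n$ *decoys* for $a$: sets of $m$ messages that look like the output of a party holding $a$. Losing a decoy is as confusing as losing a real party, and each decoy is lost with probability $p^m$. To add these probabilities over all $a$, we use the analyzer itself to read $a$ off the outcome, which makes the events disjoint.

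*Security-dependent lower bound.* Reliability gives an attack that needs a hint. Suppose the adversary is shown a set containing all messages of party 1 and a random $p$-fraction of the others. It can delete this set, decode the sum of the other inputs, and deduce $x_1$.

A random set is a valid hint with probability $p^m$. This does not yet give advantage $p^m$, because the wrong guesses could cancel the right ones. The lower bound of [GMPV20] meets a similar cancellation and pays a factor $\mathrm{poly}(nm)$ per message to avoid it. We can afford only a constant factor per message.

We obtain this from robustness. Tracing $j$ chosen messages to their senders increases the leakage about the other parties by at most $4^j$, since a random half of the parties contains all those senders with probability at least $4^{-j}$. This bounds all Fourier coefficients of the hinted attack simultaneously, and Parseval's identity finishes the proof.

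### Organization of the Paper

Section 2 gives the definitions. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Protocols

Let $G$ be an abelian group of order $q\ge2$. A protocol consists of a randomized encoder $\mathsf{Enc}:G\to\mathcal Y^m$, where $\mathcal Y$ is a finite alphabet, and a possibly randomized analyzer $\mathcal A$ that maps multisets of messages to $G\cup\{\bot\}$. As in [GMPV20], all parties use the same encoder with independent coins.

For $\mathbf x\in G^h$, the *transcript* is the multiset of the $hm$ messages in $\mathsf{Enc}(x_1),\dots,\mathsf{Enc}(x_h)$. Its distribution is denoted by $\mathcal S_{\mathbf x}$. To *thin* a multiset is to delete each occurrence of each element independently with probability $p$.

### 2.2 Security and Reliability

We write $\mathrm{SD}(P,Q)=\frac12\|P-Q\|_1$.

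**Definition 1.** A protocol is *$\sigma$-secure for $h$ parties* if $\mathrm{SD}(\mathcal S_{\mathbf x},\mathcal S_{\mathbf x'})\le2^{-\sigma}$ whenever $\mathbf x,\mathbf x'\in G^h$ have equal sums. It is *$\sigma$-secure* if this holds for $h=n$. It is *robustly $\sigma$-secure* if this holds for all $n/2\le h\le n$.

**Definition 2.** A protocol is *$(p,\kappa)$-reliable* if, for every $\mathbf x\in G^n$, the analyzer maps the thinned transcript to $\sum_ix_i$ with probability at least $1-2^{-\kappa}$.

The upper bound uses the following result. It is proved in [BBGN19] for a view that determines the transcript. Our $k$ counts all shares and is their $k+1$.

**Fact 1 ([BBGN19, Corollary 3.1]).** *Let $h\ge19$ and $k\ge4$. For split and mix with $k$ shares over $\mathbb Z_\ell$, any two inputs in $\mathbb Z_\ell^h$ with equal sums have transcripts within statistical distance $\sqrt{\ell\,(e/h)^{k-2}}$, provided that this quantity is at most $1/2$.*

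## 3 Proof of Theorem 1

We may assume that $a$ is an integer and $\gamma\le1$. We prove the bound with $10\gamma$ in place of $\gamma$. Implicit constants depend only on $a$ and $\gamma$, and $n$ is large in terms of these.

### 3.1 Parameters and Message Count

Set
$$K=\left\lceil\frac{2a+7}{\gamma}\right\rceil,\qquad k=K+2a+7,\qquad B=n^K,\qquad r=\left\lceil\frac{(1+\gamma)\log n}{\log(1/p)}\right\rceil,$$
$$t=\left\lceil\frac{\sigma+1}{\log n}\right\rceil,\qquad U=\left\lceil3n(2B)^t2^{\sigma+2}\right\rceil,$$
$$D=\left\lceil\frac{\log(nqU)}{\log B}\right\rceil,\qquad L=\left\lceil\gamma D+\frac{4\kappa}{\gamma\log n}\right\rceil,\qquad N=D+L.$$
Since $\log U=O(\log n+\sigma)$ and $k\le(1+\gamma)K$, we have
$$kN\le\frac{(1+\gamma)^2\log q+O(\log n+\sigma+\kappa)}{\log n}.\tag{1}$$
In particular, $N\le n^{a+1}$. The interval $[B,2B]$ contains $\Omega(B/\log B)$ primes, and at most $n^a$ primes divide $q$. So we can choose distinct primes $\ell_1,\dots,\ell_N\in[B,2B]$ that do not divide $q$. Each message then has $O(\log n)$ bits.

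Let $\beta=\log(1/p)/\log n\in(0,1]$. Then $r\le(1+\beta+\gamma)/\beta$ and $(1+\beta+\gamma)(1+\gamma)^2\le1+\beta+10\gamma$. By (1),
$$m=rkN\le\frac{(1+10\gamma)\log q+O(\log n+\sigma+\kappa)}{\log(1/p)}+\frac{\log q}{\log n}.$$

### 3.2 Reliability

Condition on the integers $z_1,\dots,z_n$ chosen by the parties, and let $Z$ be their sum. In a complete column $j$, the distinct values received are exactly the $nk$ shares, so they add up to $Z\bmod\ell_j$. Since $0\le Z<nqU\le B^D$, the analyzer is correct unless it aborts.

Within a column, the shares are uniform and pairwise independent, because $k\ge3$. The column is incomplete only if two shares coincide or some share loses all its copies. This has probability at most
$$\frac{(nk)^2}{B}+nkp^r\le k^2n^{2-K}+kn^{-\gamma}\le n^{-\gamma/2}.$$
The columns are independent, and an abort requires more than $L$ of them to be incomplete. As $N\le(1+1/\gamma)L$, the probability of an abort is at most
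$$2^Nn^{-\gamma L/2}\le\left(2^{1+1/\gamma}n^{-\gamma/2}\right)^L\le n^{-\gamma L/4}\le2^{-\kappa}.$$

### 3.3 Security

Fix $n/2\le h\le n$ and $\mathbf x,\mathbf x'\in\mathbb Z_q^h$ with equal sums. Let $\mathbf z,\mathbf z'$ be the corresponding random integer vectors. For $J\subseteq[N]$, define
$$W_J(\mathbf z)=\Big(\sum_iz_i,\ (z_i\bmod\ell_j)_{i\in[h],\,j\in J}\Big).$$

**Lemma 1.** *If $|J|\le t$, then $\mathrm{SD}(W_J(\mathbf z),W_J(\mathbf z'))\le2^{-\sigma-2}$.*

We first show that Lemma 1 implies security.

*Proof of Theorem 1.* The transcript is a function of the $N$ multisets of shares, one for each column. Given $\mathbf z$, these multisets are independent. Let $P_j$ be the conditional distribution of the $j$-th one. Let $Q_j$ be the distribution it would have if $\mathbf z$ were replaced by $(\sum_iz_i,0,\dots,0)$. By Fact 1,
$$\|P_j-Q_j\|_1\le2\sqrt{2B(2e/n)^{k-2}}\le n^{-a-2}=:\eta.$$
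Expand the product measure as
$$\bigotimes_{j}P_j=\sum_{J\subseteq[N]}\nu_J(\mathbf z),\qquad\nu_J(\mathbf z)=\bigotimes_{j\in J}(P_j-Q_j)\otimes\bigotimes_{j\notin J}Q_j.$$
The signed measure $\nu_J(\mathbf z)$ has norm at most $\eta^{|J|}$, and it depends on $\mathbf z$ only through $W_J(\mathbf z)$. Therefore
$$\mathrm{SD}(\mathcal S_{\mathbf x},\mathcal S_{\mathbf x'})\le\sum_J\tfrac12\big\|\mathbb E\,\nu_J(\mathbf z)-\mathbb E\,\nu_J(\mathbf z')\big\|_1\le\sum_J\eta^{|J|}\,\mathrm{SD}\big(W_J(\mathbf z),W_J(\mathbf z')\big).$$
There are at most $N^s$ sets $J$ of size $s$, and $N\eta\le1/n$. By Lemma 1, the last sum is at most
$$2^{-\sigma-2}\sum_{s=0}^tn^{-s}+\sum_{s>t}n^{-s}\le2^{-\sigma-1}+n^{-t}\le2^{-\sigma}.$$
Together with Sections 3.1 and 3.2, this proves the theorem. ∎

*Proof of Lemma 1.* Let $M=\prod_{j\in J}\ell_j$. It is coprime to $q$ and at most $(2B)^t$. For $i<h$, choose $0\le d_i<qM$ with
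$$d_i\equiv x_i'-x_i\pmod q,\qquad d_i\equiv0\pmod M.$$
Let $d_h=-\sum_{i<h}d_i$. It satisfies the same congruences, because the sums of $\mathbf x$ and $\mathbf x'$ agree modulo $q$. By construction, $W_J(\mathbf z+\mathbf d)=W_J(\mathbf z)$.

We can write $z_i+d_i=x_i'+q(u_i+c_i)$ with fixed integers $c_i$ satisfying $|c_i|\le|d_i|/q+1$. Thus $\sum_i|c_i|\le3nM$. Shifting $u_i$ by $c_i$ changes its distribution by at most $|c_i|/U$ in statistical distance. Hence $\mathrm{SD}(\mathbf z+\mathbf d,\mathbf z')\le3nM/U\le2^{-\sigma-2}$, and applying $W_J$ gives the claim. ∎

## 4 Lower Bound Proofs

Fix a $(p,\kappa)$-reliable protocol and let $\delta=2^{-\kappa}\le1/16$. Replacing the output $\bot$ by $0$, we may assume that $\mathcal A$ takes values in $G$.

Both proofs use a second analyzer $\mathcal A'$. Given a multiset $Y$, it adds to $Y$ a freshly generated and thinned encoding of $0$, and then runs $\mathcal A$. Definition 2 immediately gives the following.

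**Observation 1.** *On the thinned transcript of any $n-1$ inputs, $\mathcal A'$ outputs their sum with probability at least $1-\delta$.*

### 4.1 Domain-Dependent Bound

For a two-element set $I\subseteq G$, an element $s\in G$ and a multiset $X$, define
$$f_I(s,X)=\Pr\big[\mathcal A(Y)\ne s\ \text{ and }\ s-\mathcal A'(Y)\in I\big].\tag{2}$$
Here $Y$ is a thinning of $X$, and the two analyzers use independent coins.

Let $\mathcal D_I$ be the product distribution on inputs under which $x_1,\dots,x_{n-1}$ are uniform in $I$ and $x_n$ is uniform in $G$. Say that a party *vanishes* if all its messages are lost. The probability that at least one of the first $n-1$ parties vanishes is
$$w=1-(1-p^m)^{n-1}.$$

**Lemma 2.** *We have $w\ge(n-1)p^m/2$. Moreover, if $s$ and $X$ are the sum and the transcript of inputs drawn from $\mathcal D_I$, then*
$$\mathbb E\,\min\{1,\ f_I(s,X)/w\}\ge3/8.$$

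*Proof.* Draw the inputs from $\mathcal D_I$, and let $Y$ be the thinned transcript. For $i<n$, let $E_i$ be the event that $i$ is the lowest-numbered party that vanishes. Let $E=\bigcup_{i<n}E_i$, so that $\Pr[E]=w$. These events are independent of the inputs and the encodings.

Given $E_i$ and all inputs other than $x_i$, the multiset $Y$ is independent of $x_i$, while $s$ is uniform on two values. Hence
$$\Pr[\mathcal A(Y)\ne s\mid E]\ge1/2.\tag{3}$$
In particular, $w\le2\delta\le1/8$. Put $y=(n-1)p^m$. Since $w\ge1-e^{-y}$, we must have $y\le1$, and then $w\ge y/2$. This is the first claim.

Given only that party $i$ vanishes, $Y$ is the thinned transcript of the other parties. Observation 1 therefore gives
$$\Pr[E_i\text{ and }\mathcal A'(Y)\ne s-x_i]\le p^m\delta.$$
Summing over $i<n$ and using $x_i\in I$, we get
$$\Pr[s-\mathcal A'(Y)\notin I\mid E]\le y\delta/w\le2\delta\le1/8.\tag{4}$$

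Let $g\in[0,1]$ be the probability of the event in (2), conditioned on $E$, the inputs and the encodings. By (3) and (4), $\mathbb Eg\ge3/8$. Conditioned only on the inputs and the encodings, the same event has probability $f_I(s,X)$. Thus $f_I(s,X)\ge wg$, which proves the second claim. ∎

*Proof of Theorem 2.* Now draw the inputs uniformly from $G^n$. The sum $s$ is uniform both here and under $\mathcal D_I$. Given $s$, the transcript is in both cases a mixture of distributions $\mathcal S_{\mathbf x}$ with $\sum_ix_i=s$. By security, the two distributions of $(s,X)$ are within distance $1/4$. The function in Lemma 2 takes values in $[0,1]$, so under uniform inputs
$$\mathbb Ef_I(s,X)\ge w\left(\tfrac38-\tfrac14\right)=\frac w8\qquad\text{for every }I.$$
Choose $\lfloor q/2\rfloor\ge q/3$ pairwise disjoint sets $I$. The corresponding events in (2) are disjoint, and on each of them $\mathcal A$ fails. Since $w\ge np^m/4$,
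$$2^{-\kappa}\ge\frac q3\cdot\frac w8\ge\frac{nq\,p^m}{96}.$$
Taking logarithms completes the proof. ∎

### 4.2 Security-Dependent Bound

Let $\lambda=(1-p)/p$. We prove the following slightly stronger statement.

**Theorem 4.** *Suppose that $m\le n/4$ and that the protocol is $\sigma$-secure for $h=\lceil n/2\rceil$ parties. Then $2^{-\sigma}\ge\frac14(1+5\lambda)^{-m}$.*

*Proof of Theorem 3.* If $m\le n/4$, apply Theorem 4 and use $1+5\lambda\le(1+\lambda)^5=p^{-5}$. ∎

The rest of this subsection proves Theorem 4, and we assume its hypotheses throughout. They imply $n\ge4$ and $h\ge2$.

**Notation.** Draw the inputs uniformly from $G^n$, and place the $nm$ messages in slots $1,\dots,nm$ in uniformly random order. In this subsection $X$ denotes the resulting list, and $S_i\subseteq[nm]$ is the set of slots that hold the messages of party $i$.

Fix a nontrivial character $\chi$ of $G$, so that $|\chi|=1$ and $\sum_{a\in G}\chi(a)=0$. For $A\subseteq[nm]$, define
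$$b(A)=\mathbb E\big[\chi(x_1)\,\mathbf 1\{A\subseteq S_1\}\ \big|\ X\big].$$
This is a function of $X$, and it is zero when $|A|>m$.

An adversary who corrupts the last $n-h$ parties knows $V=(X,S_{h+1},\dots,S_n)$. We measure what it learns by
$$\Lambda=\mathbb E\Big[\,\big|\mathbb E[\chi(x_1)\mid V]\big|\ \Big|\ X\Big].$$

**Security makes every coefficient small.**

**Lemma 3.** $\mathbb E\Lambda\le2^{1-\sigma}$.

*Proof.* Let $P_a$ be the distribution of $V$ given $x_1=a$. One can sample $V$ from the transcript of parties $1,\dots,h$ using independent randomness. For every $a$, the sum $x_1+\dots+x_h$ is uniform given $x_1=a$. Security for $h$ parties therefore gives $\|P_a-P_0\|_1\le2^{1-\sigma}$. Hence
$$\mathbb E\Lambda=\Big\|\frac1q\sum_a\chi(a)P_a\Big\|_1=\Big\|\frac1q\sum_a\chi(a)(P_a-P_0)\Big\|_1\le2^{1-\sigma}.\qquad∎$$

The next lemma is the key step. It bounds all the coefficients by the same random variable $\Lambda$, so no union bound over the sets $A$ is needed.

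**Lemma 4.** *For every value of $X$ and every $A$ with $|A|\le m$, we have $|b(A)|\le5^{|A|}\Lambda$.*

*Proof.* Fix $J\subseteq A$. Let $\tau\le|J|$ be the number of parties that own a slot in $J$. Let $E_J$ be the event that $J\subseteq S_{h+1}\cup\dots\cup S_n$.

Condition on $X$, $x_1$, $S_1$ and the *unordered* family $\{S_2,\dots,S_n\}$. This determines $\tau$. By symmetry, the names $2,\dots,n$ are assigned to the members of the family by a uniformly random bijection. So the conditional probability of $E_J$ is $\mathbf 1\{J\cap S_1=\emptyset\}\cdot\rho(\tau)$, where
$$\rho(\tau)=\prod_{j=0}^{\tau-1}\frac{n-h-j}{n-1-j}\ge4^{-|J|}.$$
The inequality holds because $j\le n/4-1$ implies $n-h-j\ge n/4$. It follows that
$$c(J):=\mathbb E\big[\chi(x_1)\mathbf 1\{J\cap S_1=\emptyset\}\ \big|\ X\big]=\mathbb E\left[\chi(x_1)\frac{\mathbf 1_{E_J}}{\rho(\tau)}\ \middle|\ X\right].$$

The view $V$ determines whether $E_J$ occurs, and when it does, $V$ also determines $\tau$. Thus $\mathbf 1_{E_J}/\rho(\tau)$ is a function of $V$ bounded by $4^{|J|}$. We may therefore replace $\chi(x_1)$ on the right by $\mathbb E[\chi(x_1)\mid V]$, which gives $|c(J)|\le4^{|J|}\Lambda$.

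By inclusion–exclusion, $b(A)=\sum_{J\subseteq A}(-1)^{|J|}c(J)$. Hence $|b(A)|\le\Lambda\sum_{J\subseteq A}4^{|J|}=5^{|A|}\Lambda$. ∎

**Reliability makes their weighted sum large.**

**Lemma 5.** $\mathbb E\sum_A\lambda^{|A|}|b(A)|^2\ge9/16$.

*Proof.* Let $T$ contain each slot with probability $p$, independently of the other slots and of everything else. The *hint* is $H=S_1\cup T$.

From $(X,H)$ we estimate $x_1$ as follows. Run $\mathcal A$ on a fresh thinning of $X$, run $\mathcal A'$ on the messages in the slots outside $H$, and let $\hat x$ be the first output minus the second. The messages outside $H$ form a thinned transcript of parties $2,\dots,n$. By reliability and Observation 1, $\Pr[\hat x\ne x_1]\le2\delta$. Therefore
$$\mathbb E\,\big|\mathbb E[\chi(x_1)\mid X,H]\big|\ge\Big|\mathbb E\big[\chi(x_1)\overline{\chi(\hat x)}\big]\Big|\ge1-4\delta\ge\frac34.\tag{5}$$

We now bound the left side from above. For a slot $v$ and a set $F$ of slots, let $\xi_v(F)=\mathbf 1\{v\in F\}/p-1$. Then
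$$\Pr[H=F\mid X,x_1,S_1]=\Pr[T=F]\cdot p^{-m}\,\mathbf 1\{S_1\subseteq F\}=\Pr[T=F]\prod_{v\in S_1}\big(1+\xi_v(F)\big).$$
Expanding the product gives
$$\mathbb E\big[\chi(x_1)\mathbf 1\{H=F\}\mid X\big]=\Pr[T=F]\sum_Ab(A)\prod_{v\in A}\xi_v(F).$$
Take absolute values, sum over $F$ and average over $X$. The left side of (5) is then equal to
$$\mathbb E_{X,T}\Big|\sum_Ab(A)\prod_{v\in A}\xi_v(T)\Big|.$$
The variables $\xi_v(T)$ are independent of each other and of $X$, with mean $0$ and variance $\lambda$. By Cauchy–Schwarz and orthogonality, the square of this expectation is at most $\mathbb E\sum_A\lambda^{|A|}|b(A)|^2$. ∎

**Combining the two estimates.**

*Proof of Theorem 4.* Bound one factor of $|b(A)|^2$ by Lemma 4, and the other by $|b(A)|\le\Pr[A\subseteq S_1\mid X]$. This gives
$$\sum_A\lambda^{|A|}|b(A)|^2\le\Lambda\cdot\mathbb E\Big[\sum_{A\subseteq S_1}(5\lambda)^{|A|}\ \Big|\ X\Big]=\Lambda\,(1+5\lambda)^m.$$
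Taking expectations and applying Lemmas 3 and 5, we obtain $9/16\le2^{1-\sigma}(1+5\lambda)^m$. The theorem follows. ∎

## 5 Conclusion and Open Questions

On a lossy channel, the denominator $\log n$ in the message complexity of secure aggregation becomes $\log(1/p)$. For long inputs and constant $p$, no form of erasure coding improves on repetition of shares, even in the leading constant.

Theorem 3 has two restrictions: it needs security against corrupted parties, and it gives nothing beyond $n/4$ messages. Neither matters when the failure probability is as small as the security error, since Theorem 2 then suffices. We do not know whether they can be removed for constant failure probability.

It also remains open to find the leading constant when $\kappa$ or $\sigma$ is proportional to $\log q$. In particular, is the failure probability $nq\,p^m$ of Theorem 2 attainable up to lower-order terms in the exponent?
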